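\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Bounding quantum chaos at any temperature strictly below $2\pi/\beta$ with flat polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a local operator can spread in the Gibbs state of a $k$-local Hamiltonian with interaction strength at most $g$ per qubit and arbitrary geometry.
We prove that for every local operator and every rate $\lambda>2\pi/(\beta+\frac{2}{gk})$, the number of qubits on which its thermal squared commutator exceeds a fixed threshold at time $t$ is $O(e^{\lambda|t|})$.
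No factorization, clustering or randomness is assumed.
Hence these systems scramble strictly more slowly than the Maldacena--Shenker--Stanford bound allows, as Avdoshkin and Dymarsky proposed.
The proof combines an optimal flat polynomial approximation of the exponential at complex time with a new inequality, valid at any temperature, that bounds commutators by degree.
For bounded-degree interactions and probes smeared in time, we bound the Lyapunov exponent itself and prove the finite-temperature inequality $\lambda_L\le2\alpha$ conjectured by Parker et al.
\end{abstract}

\section{Introduction}

Polynomial approximation of the exponential is one of the few tools that apply to quantum Gibbs states at every inverse temperature $\beta$.
Bakshi et al.\ \cite{BLMT} introduced flat approximations in order to replace imaginary-time evolution by nested commutators, and used them to learn Hamiltonians in polynomial time.
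Wodecki and Marecek \cite{WM} proposed a Chebyshev variant and suggested carrying such techniques over to dynamical problems.
Narayanan \cite{Nar} lowered the degree from exponential to quadratic in $\beta$, and on lattices the learning problem now has nearly optimal solutions by other means \cite{CAN,Yang}.
The dynamical version of the approximation problem asks what degree is needed to describe $W(t)=e^{iHt}We^{-iHt}$ in a Gibbs state, and what that degree says about the spreading of $W$.

Operator spreading is measured by the squared commutator $C_j(t)=-\Tr(\rho[W(t),V_j]^2)$ with a probe $V_j$ on qubit $j$.
Following Hayden and Preskill \cite{HP}, Sekino and Susskind \cite{SS} conjectured that scrambling $n$ qubits takes time at least of order $\beta\ln n$.
Maldacena, Shenker and Stanford \cite{MSS} argued that the growth rate is at most $2\pi/\beta$, assuming that time-ordered correlators factorize.
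The rigorous bounds of \cite{Lash,BGL,Lucas} have rates set by the couplings and do not improve on cooling.
Recently, Ma, Li and Deng \cite{MLD} proved a scrambling time of at least $(1-o(1))\frac{\beta}{2\pi}\ln n$, with high probability, for the Sachdev--Ye--Kitaev (SYK) model and for random $k$-local spin systems.

For bounded interactions, more is expected to be true.
Parker et al.\ \cite{Parker} showed at infinite temperature that the Lyapunov exponent $\lambda_L$ is at most $2\alpha$, where $\alpha$ is the slope of the Lanczos coefficients, and conjectured the same at finite temperature.
Relying on that conjecture, Avdoshkin and Dymarsky \cite{AD} proposed an improved bound $\lambda_L\le 2\pi/(\beta+c)$, with $c>0$ determined by the couplings.
Gu, Kitaev and Zhang \cite{GKZ} supported $\lambda_L\le2\alpha$ by a large-$N$ argument.
We are not aware of a proof of either statement at low temperature.

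Here we establish the improved bound for all $k$-local Hamiltonians of strength at most $g$ per qubit, including all-to-all ones. Put
\begin{equation}\label{eq:rate}
\lambda_*=\frac{2\pi}{\beta+\frac{2}{gk}}<\frac{2\pi}{\beta}.
\end{equation}
Theorem \ref{thm:main} states that for $\lambda>\lambda_*$ and $\eps>0$ there is a constant $C$, independent of $n$, such that
\[
\sum_{j\in J}C_j(t)\le\eps|J|+Ce^{\lambda|t|}
\]
for every local Pauli string $W$, every set $J$ of qubits and every $t$.
There is no average over $W$, and the commutator is not regularized.
In particular, every local perturbation needs time at least $\big(\frac{\beta}{2\pi}+\frac1{\pi gk}-o(1)\big)\ln n$ to scramble.
For bounded-degree interactions and probes smeared in time, we remove the term $\eps|J|$ (Theorem \ref{thm:lyap}) and prove $\lambda_L\le 2\alpha$ (Theorem \ref{thm:krylov}).

The argument has two parts. A flat approximation shows that, in the thermal norm, $W(t)$ is close to an operator of degree $O(e^{\lambda|t|})$.
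A matching lower bound shows, along the way, that the degree in \cite{Nar} is optimal.
The second part is the main new step: an operator of degree $d$, with coefficients of size $e^{O(d)}$, has a sizeable thermal commutator with only $O(d)$ smeared probes (Theorem \ref{thm:bern}).

\section{A Bound on Chaos Using Flat Approximations of the Exponential}

We start from the notion of flatness in \cite{BLMT,WM}, and add a weighted error that makes sense at complex time.

\begin{definition}
For $\eta>0$ let $\Phi_\eta(x)=\max(1,e^x)e^{\eta|x|}=\max(e^{-\eta x},e^{(1+\eta)x})$.
A polynomial $p$ is $(\eps,\eta,K)$-flat if $|p(x)-e^x|\le\eps$ on $[-K,K]$ and $|p|\le\Phi_\eta$ on $\mathbb R$.
For $z\in\mathbb C$, put
\[
\mathcal E_d(z,\eta)=\inf_{\deg p<d}\ \sup_{x\in\mathbb R}\frac{|p(x)-e^{zx}|}{\Phi_\eta(x)} .
\]
\end{definition}

If $p$ has weighted error $\delta$ at $z=1$, then $p/(1+\delta)$ is $(2\delta e^{(1+\eta)K},\eta,K)$-flat for every $K$.

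\subsection{Optimal Flat Approximations at Complex Time}

For $a_-,a_+>0$, consider the strip $\Sigma=\{-a_-<\re z<a_+\}$ and put
\[
\Delta=a_-+a_+,\qquad \theta=\frac{\pi a_-}{\Delta},\qquad
u(z)=\frac{\sin(\pi z/2\Delta)}{\sin(\pi z/2\Delta+\theta)} .
\]
The function $q=e^{i\pi(z+a_-)/\Delta}$ maps $\Sigma$ onto the upper half-plane, and $e^{i\theta}u=(q-e^{i\theta})/(q-e^{-i\theta})$.
So $u$ maps $\Sigma$ conformally onto the unit disc, with $u(0)=0$. For real $t$,
\begin{equation}\label{eq:ureal}
|u(it)|^2=1-\frac{\sin^2\theta}{\sin^2\theta+\sinh^2(\pi t/2\Delta)}\le\exp\big(-e^{-\pi|t|/\Delta}\sin^2\theta\big).
\end{equation}

\begin{definition}
Let $\varphi=u^{-1}$ and define $M_m$ by $e^{x\varphi(v)}=\sum_{m\ge0}M_m(x)v^m$. For $z\in\Sigma$ and $d\geq1$, put
\[
Q_{d,z}(x)=\sum_{m<d}\big(1-|u(z)|^{2(d-m)}\big)u(z)^mM_m(x).
\]
\end{definition}

Since $\varphi(0)=0$, each $M_m$ is a polynomial of degree at most $m$. It is of Meixner--Pollaczek type.
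The summation weights are due to Babenko \cite{Bab}. Analytic continuation through a strip was used for quantum dynamics by Wild and Alhambra \cite{WA}.

\begin{theorem}\label{thm:strip}
Let $f$ be a bounded analytic function from $\Sigma$ to a finite-dimensional normed space. Then
\[
\big\|f(z)-(Q_{d,z}(\partial)f)(0)\big\|\le|u(z)|^d\sup_\Sigma\|f\| .
\]
\end{theorem}
\begin{proof}
The Taylor coefficients of $f\circ\varphi$ are $f_m=(M_m(\partial)f)(0)$.
Write $u(z)=re^{iy}$ and let $\mathcal P_r(x)=\sum_{l\in\mathbb Z}r^{|l|}e^{ilx}$ be the Poisson kernel. In terms of boundary values,
\[
\frac{r^d}{2\pi}\int_0^{2\pi}f(\varphi(e^{ix}))\,e^{id(y-x)}\mathcal P_r(y-x)\,dx
=\sum_{m\ge0}r^{d+|m-d|}e^{imy}f_m=f(z)-(Q_{d,z}(\partial)f)(0).
\]
The kernel is positive and has mean one, which gives the bound.
\end{proof}

\begin{theorem}\label{thm:flat}
Let $a_-=\eta$ and $a_+=1+\eta$. There is an absolute constant $c>0$ such that for all $z\in\Sigma$ and $d\ge1$,
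\[
\frac{c\sin\theta}{d}\,|u(z)|^d\le\mathcal E_d(z,\eta)\le|u(z)|^d .
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:strip} for $f(\zeta)=e^{\zeta x}$.

For the lower bound, let $\chi(\zeta)=u(\zeta)^de^{(\zeta-z)^2/\Delta^2}$, which is analytic with Gaussian decay on a slightly wider strip.
The function $\mu(x)=\frac1{2\pi}\int\chi(s+iy)e^{-(s+iy)x}dy$ does not depend on $s\in[-\eta,1+\eta]$, and $\int\mu(x)e^{\zeta x}dx=\chi(\zeta)$ on $\Sigma$.
As $\chi$ vanishes to order $d$ at $0$, the function $\mu$ is orthogonal to all polynomials of degree less than $d$. Hence
\[
|u(z)|^d=|\chi(z)|\le\mathcal E_d(z,\eta)\int|\mu|\Phi_\eta .
\]
On the two boundary lines we have $|u|=1$ and
\[
|u'(\zeta)|=\frac{\pi\sin\theta}{2\Delta|\sin(\pi\zeta/2\Delta+\theta)|^2}\le\frac{2\pi}{\Delta\sin\theta}.
\]
For $s\in\{-\eta,1+\eta\}$, the Cauchy--Schwarz inequality with weight $1+\Delta^2x^2$ and Plancherel's theorem give
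\[
\Big(\int|\mu(x)|e^{sx}dx\Big)^2\le\frac1{2\Delta}\int\big(|\chi|^2+\Delta^2|\chi'|^2\big)(s+iy)\,dy=O\Big(\frac{d^2}{\sin^2\theta}\Big).
\]
Adding the bounds for the two values of $s$ yields $\int|\mu|\Phi_\eta=O(d/\sin\theta)$.
\end{proof}

Narayanan \cite{Nar} attains degree $O(\eta^{-2}\ln(1/\eps))$ for $K=\eta^{-1}\ln(1/\eps)$, which is the regime used in Hamiltonian learning. No choice of expansion improves on this for small $\eps$.

\begin{corollary}
There is an absolute $\eps_0>0$ such that if $\eta<1$, $\eps\le\min(\eps_0,\eta^4)$ and $K\ge\eta^{-1}\ln(1/\eps)$, then every $(\eps,\eta,K)$-flat polynomial has degree $\Omega(\eta^{-2}\ln(1/\eps))$.
\end{corollary}
\begin{proof}
A flat polynomial of degree $d-1$ shows that $\mathcal E_d(1,2\eta)\le2\eps$.
Here $\theta=2\pi\eta/(1+4\eta)\le2\pi/5$ and $u(1)=\cos\theta\ge e^{-\theta^2}$.
Theorem \ref{thm:flat} gives $e^{2d\theta^2}\ge d\theta^2e^{d\theta^2}=\Omega(\theta^3/\eps)=\Omega(\eps^{-1/4})$.
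\end{proof}

\subsection{Setting and Notation}

Expand an operator on $n$ qubits in Pauli strings, $X=\sum_Px_PP$.

\begin{definition}
The degree of $X$ is the largest $|\supp P|$ with $x_P\ne0$. We write
\[
|X|=\sum_P|x_P|,\qquad |X|_i=\sum_{P:\,i\in\supp P}|x_P|,
\]
and call $\max_i|X|_i$ the strength of $X$. For $d\ge1$, we say that $X$ is $d$-bounded if $\deg X\le d$ and $|X|\le e^d$.
\end{definition}

\begin{definition}
Operators $X_1,\dots,X_M$ form a $(q,L)$-family if $\deg X_j\le q$ and $|X_j|\le L$ for every $j$, and $\sum_j|X_j|_i\le L$ for every qubit $i$.
\end{definition}

Throughout, $H=\sum_Ph_PP$ is Hermitian, with degree at most $k$ and strength at most $g$. We fix $\beta>0$ and put $Z=\Tr e^{-\beta H}$ and $\rho=e^{-\beta H}/Z$.
The operators $W,V_1,\dots,V_M$ are Pauli strings of degree at most $w$, and the $V_j$ have disjoint supports.
We write $\|\cdot\|$ for the operator norm, $\ad_YX=[Y,X]$, and
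\[
\|X\|_{\rho,\nu}=\|\rho^\nu X\rho^{1/2-\nu}\|_{\HS},\qquad0\le\nu\le\tfrac12 .
\]
H\"older's inequality gives $\|X\|_{\rho,\nu}\le\|X\|\le|X|$. The squared commutator is
\[
C_j(t)=\|[W(t),V_j]\|_{\rho,0}^2,
\]
and $\nu=1/4$ gives the regularized version of \cite{MSS}.
For anti-Hermitian $X$, the weighted arithmetic--geometric mean inequality in the eigenbasis of $\rho$ gives $\|X\|_{\rho,\nu}\le\|X\|_{\rho,0}$. So a bound on $C_j$ covers every $\nu$.

The letter $C$ denotes constants that may change from line to line. They depend on $k,g,w,\beta$ and on the other parameters fixed in a statement, but never on $n,M,H,W,V_j$ or $t$.

\begin{lemma}\label{lem:basic}
(i) If $Y$ has degree at most $q$ and strength at most $\gamma$, if $\deg X\le m$, and if $2\gamma q|z|<1$, then
\[
|e^{z\ad_Y}X-X|\le\big((1-2\gamma q|z|)^{-m/q}-1\big)|X| .
\]
(ii) If $(X_j)$ is a $(q,L)$-family, then $([H,X_j])$ is a $(q+k,2g(q+k)L)$-family and $(X_j^\dagger X_j)$ is a $(2q,2L^2)$-family.
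\end{lemma}
\begin{proof}
Strings with disjoint supports commute, so $|[Y,X]|\le2\gamma m|X|$ and $\deg[Y,X]\le m+q$.
Thus $|\ad_Y^lX|\le|X|\prod_{i<l}2\gamma(m+iq)$, and the binomial series gives (i).
For (ii), sum the following two bounds over $j$:
\[
|[H,X_j]|_i\le2gq|X_j|_i+2\sum_{P:\,i\in\supp P}|h_P|\sum_{i'\in\supp P}|X_j|_{i'},\qquad|X_j^\dagger X_j|_i\le2|X_j|\,|X_j|_i.\qedhere
\]
\end{proof}

\subsection{Low-Degree Approximation of Thermal Dynamics}

We now apply the polynomials $Q_{d,z}$ at real time. The Gibbs weight supplies a strip of width $\beta/2$, and flatness corresponds to the margin on either side of it.
The same strip underlies the bound on Lanczos coefficients in \cite{AD}.

\begin{theorem}\label{thm:degree}
Let $\lambda>\lambda_*$ and $K\ge1$. For every $t$ there is a $Ce^{\lambda|t|}$-bounded operator $A$ with
\[
\|W(t)-A\|_{\rho,0}\le e^{-K(1+|t|)} .
\]
\end{theorem}
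\begin{proof}
Choose $0<a<1/(2gk)$ such that $\lambda'=2\pi/(\beta+4a)<\lambda$. Take $a_-=\beta/2+a$ and $a_+=a$, so that $\pi/\Delta=\lambda'$.
Let $f(z)=(e^{z\ad_H}W)\rho^{1/2}$. Its Hilbert--Schmidt norm depends only on $x=\re z$.
For $-\beta/2\le x\le0$ it equals $\|W\|_{\rho,-x/\beta}\le1$.
For $0\le x\le a$ it is at most $C$ by Lemma \ref{lem:basic}(i).
The same holds for $-a_-\le x\le-\beta/2$, because $f(x)=\rho^{1/2}e^{(x+\beta/2)\ad_H}W$.

Put $A=Q_{d,it}(\ad_H)W$. Theorem \ref{thm:strip} and \eqref{eq:ureal} give
\[
\|W(t)-A\|_{\rho,0}\le C\exp\big(-\tfrac12d\,e^{-\lambda'|t|}\sin^2\theta\big),
\]
so some $d\le C(1+|t|)e^{\lambda'|t|}\le Ce^{\lambda|t|}$ achieves the stated accuracy.

Clearly $\deg A\le w+kd$. Choose $0<v_0<1$ such that $|\varphi(v)|\le a$ for $|v|\le v_0$.
Cauchy's estimate in the norm $|\cdot|$ and Lemma \ref{lem:basic}(i) give $|M_m(\ad_H)W|\le Cv_0^{-m}$.
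Hence $|A|\le Cd\,v_0^{-d}$, and $A$ is $Cd$-bounded.
\end{proof}

\subsection{A Bernstein Inequality for Gibbs States}

At $\beta=0$ the Pauli strings are orthogonal, and the sum of the squared commutators of $A$ with the $V_j$ is at most $4\deg A$ times the squared norm of $A$.
At $\beta>0$ orthogonality is lost. Since $A$ has exponentially large coefficients, it might amplify a rare fluctuation of the state.
We show that the relevant fluctuations are exponentially rare at every temperature.

Fix $\kappa>0$, let $f_\kappa$ be the centered Gaussian density of variance $\kappa^2$, and define the smeared probes
\begin{equation}\label{eq:smear}
\widetilde V_j=\int f_\kappa(t)V_j(t)\,dt,\qquad\text{so that}\qquad\|\widetilde V_j-V_j\|\le\kappa\|[H,V_j]\|\le2gw\kappa .
\end{equation}
Fix $\nu\in[0,1/2]$. For $0\le\tau\le\beta/2$, a shift of contour gives
\begin{equation}\label{eq:path}
\widehat X_j(\tau):=e^{(\tau-\nu\beta)\ad_H}\widetilde V_j=\int f_\kappa\big(t+i(\tau-\nu\beta)\big)V_j(t)\,dt,\qquad\|\widehat X_j(\tau)\|\le K_0:=e^{\beta^2/(8\kappa^2)} .
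\end{equation}
The linear map $\widehat D_j:\psi\mapsto\psi\widehat X_j(\beta/2)-\widehat X_j(0)\psi$ on Hilbert--Schmidt space satisfies
\begin{equation}\label{eq:exact}
\widehat D_j\big(\rho^\nu A\rho^{1/2-\nu}\big)=\rho^\nu[A,\widetilde V_j]\rho^{1/2-\nu},\qquad\text{hence}\qquad\|[A,\widetilde V_j]\|_{\rho,\nu}\le2K_0\|A\|_{\rho,\nu}.
\end{equation}
Such annihilators of $\rho^{1/2}$ appear in \cite{CFHL}, the Gaussian smearing in \cite{CKG,CAN}, and the idea of measuring operator size relative to $\rho^{1/2}$ in \cite{QS}.
We will need annihilators of bounded degree, and must control the error of using many of them at once.

\begin{definition}
For continuously differentiable operator paths $X_j(\tau)$, $0\le\tau\le\beta/2$, define
\[
E_j=X_j'-[H,X_j],\qquad D_j\psi=\psi X_j(\beta/2)-X_j(0)\psi,\qquad S=\sum_jD_j^\dagger D_j .
\]
For $s\in\mathbb C^M$, put $T_s=e^{s_MD_M}\cdots e^{s_1D_1}$ and $G(\tau)=e^{s_1X_1(\tau)}\cdots e^{s_MX_M(\tau)}$.
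\end{definition}

The exact paths \eqref{eq:path} have $E_j=0$. The next lemma interprets $T_s$ as a gauge transformation in imaginary time, which changes $H$ only through the $E_j$.
It is a time-dependent relative of the complex rotations of \cite{McS,KT}.
For power series in $s$, we write $\Psi\ll F$ if the norm of each coefficient of $\Psi$ is at most the corresponding coefficient of the scalar series $F$.

\begin{lemma}\label{lem:gauge}
Let $\psi=\rho^\nu A\rho^{1/2-\nu}$ and $A_s=G(\nu\beta)^{-1}AG(\nu\beta)$, and let
\begin{equation}\label{eq:B}
B(\tau)=\sum_js_j\int_0^1e^{-s_M\ad_{X_M}}\cdots e^{-s_{j+1}\ad_{X_{j+1}}}e^{-vs_j\ad_{X_j}}E_j\,dv .
\end{equation}
Then $\|T_s\psi\|_{\HS}\le\|A_s\|\exp\int_0^{\beta/2}\|B(\tau)\|d\tau$.
Moreover, if $A_s\ll F_A$ and $B(\tau)\ll F_\tau$ in operator norm, then $T_s\psi\ll F_A\exp\int_0^{\beta/2}F_\tau\,d\tau$ in Hilbert--Schmidt norm.
\end{lemma}
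\begin{proof}
Put $U(\tau_1,\tau_2)=G(\tau_1)^{-1}e^{-(\tau_2-\tau_1)H}G(\tau_2)$. Then
\[
T_s\psi=G(0)^{-1}\psi\,G(\beta/2)=Z^{-1/2}\,U(0,\nu\beta)\,A_s\,U(\nu\beta,\beta/2).
\]
Since $\partial_\tau-\ad_H$ is a derivation, the product rule and Duhamel's formula give $G^{-1}(G'-[H,G])=B$.
Therefore $\partial_{\tau_2}U=U\,(-H+B(\tau_2))$.

Expand both factors $U$ in Dyson series in $B$. Each integrand has the form
\[
Z^{-1/2}e^{-y_0H}O_1e^{-y_1H}\cdots O_me^{-y_mH},\qquad y_i\ge0,\quad\sum_iy_i=\beta/2,
\]
where one $O_i$ is $A_s$ and the others are values of $B$.
The Schatten norm of $e^{-yH}$ with exponent $\beta/y$ is $Z^{y/\beta}$. By H\"older's inequality, the integrand has Hilbert--Schmidt norm at most $\prod_i\|O_i\|$.
Summing the time-ordered integrals proves the first claim. Applying the same bound after expanding each $O_i$ in powers of $s$ proves the second.
\end{proof}

\begin{lemma}\label{lem:paths}
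For every $\xi>0$ there are constants $q,L\ge1$ and smooth paths $X_j$ such that, for all $\tau$, both $(X_j(\tau))$ and $(E_j(\tau))$ are $(q,L)$-families, and
\[
\|X_j(\tau)-\widehat X_j(\tau)\|\le\xi,\qquad\|E_j(\tau)\|\le\xi .
\]
\end{lemma}
\begin{proof}
Take $a_\pm=1/(4gk)$. By Lemma \ref{lem:basic}(i), both $e^{z\ad_H}V_j$ and $e^{z\ad_H}[H,V_j]$ have operator norm at most $C$ on this strip.
Define $X_j$ by replacing $V_j(t)$ with $Q_{d,it}(\ad_H)V_j$ in the integral \eqref{eq:path}.
By Theorem \ref{thm:strip}, the operators $X_j$, $X_j'$ and $[H,X_j]$ differ in norm from their exact counterparts by at most
\[
C\int(1+|t|)f_\kappa(t)|u(it)|^d\,dt .
\]
This tends to zero as $d\to\infty$, by dominated convergence. Since $\widehat X_j'=[H,\widehat X_j]$, a constant $d$ gives both inequalities.

Finally, $X_j(\tau)$ and $E_j(\tau)$ are linear combinations of $\ad_H^mV_j$, $m\le d$, with bounded scalar coefficients.
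As $(V_j)$ is a $(w,1)$-family, Lemma \ref{lem:basic}(ii) provides $q$ and $L$.
\end{proof}

From now on, the $s_j$ are independent and uniform on the circle $|s_j|=\sigma$.

\begin{lemma}\label{lem:upper}
For the paths of Lemma \ref{lem:paths} and all $\sigma$ below a constant $\sigma_0(q,L,\xi)>0$, every $\psi=\rho^\nu A\rho^{1/2-\nu}$ satisfies
\[
\E\|T_s\psi\|_{\HS}^2\le4^{\deg A}|A|^2\exp(2\beta^2\xi^2\sigma^2M).
\]
\end{lemma}
\begin{proof}
Fix $\tau$ and write $E_j=\sum_Pe_{j,P}P$ and $X_j=\sum_Px_{j,P}P$.
A nested commutator of Pauli strings $P_0,\dots,P_m$ vanishes unless the intersection graph of their supports is connected. Thus
\[
\|\ad_{X_{j_m}}\cdots\ad_{X_{j_1}}E_{j_0}\|\le N(j_0,\dots,j_m):=2^m\sum_{P_0,\dots,P_m\text{ connected}}|e_{j_0,P_0}|\prod_{l=1}^m|x_{j_l,P_l}| .
\]
The function $N$ is symmetric in $j_1,\dots,j_m$. Expanding the exponentials in \eqref{eq:B} therefore gives
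\[
B(\tau)\ll F_\tau(s):=\xi\sum_js_j+\sum_{m\ge1}\frac1{m!}\sum_{j_0,\dots,j_m}N(j_0,\dots,j_m)\,s_{j_0}\cdots s_{j_m}.
\]

Fix any one of the $m+1$ indices and sum $N$ over the others.
Bound the indicator of connectedness by the sum over the $(m+1)^{m-1}\le e^mm!$ labeled trees, and root each tree at the fixed index.
Summing from the leaves, each non-root vertex contributes at most $qL$ and the root at most $L$. The sum is therefore at most $m!\,L(2eqL)^m$.
Consequently, on $|s_1|=\dots=|s_M|=\sigma$, the monomials of $F_\tau$ that contain a given variable have total modulus at most
\begin{equation}\label{eq:lip}
\xi\sigma+L\sigma\sum_{m\ge1}(m+1)(2eqL\sigma)^m\le2\xi\sigma,
\end{equation}
provided that $\sigma$ is small.

The same tree count, rooted at a single-qubit Pauli matrix $P$, shows that $G^{-1}PG$ has a majorant whose value at $(\sigma,\dots,\sigma)$ is at most $\sum_{m\geq0}(2eqL\sigma)^m\le2$.
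Conjugation is multiplicative, so $A_s\ll F_A$ for a series with $|F_A(s)|\le2^{\deg A}|A|$.

Let $F=\int_0^{\beta/2}F_\tau\,d\tau$. Distinct monomials in $s$ are orthogonal, so Lemma \ref{lem:gauge} yields
\[
\E\|T_s\psi\|_{\HS}^2\le\E|F_Ae^F|^2\le4^{\deg A}|A|^2\,\E e^{2\re F}.
\]
The variable $2\re F$ has mean zero. By \eqref{eq:lip}, it changes by at most $c=4\beta\xi\sigma$ when one $s_j$ changes.
The bounded differences inequality \cite{McD}, in the form $\E e^{Y-\E Y}\le e^{Mc^2/8}$, completes the proof.
\end{proof}

Although the $D_j$ do not commute, the average over $s$ dominates an exponential of $S$.

\begin{lemma}\label{lem:lower}
For the paths of Lemma \ref{lem:paths} there are $C_1,\sigma_1>0$, depending only on $q$ and $L$, such that for $\sigma\le\sigma_1$,
\[
\E\,T_s^\dagger T_s\succeq e^{-C_1\sigma^4M}e^{\sigma^2S}.
\]
\end{lemma}
\begin{proof}
Identify Hilbert--Schmidt space with $2n$ qubits, so that $\psi\mapsto X\psi Y$ becomes $X\otimes Y^{T}$. Then $(D_j)$ is a $(q,2L)$-family.
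By Lemma \ref{lem:basic}(ii), each $S_j=\sum_{i\ge j}D_i^\dagger D_i$ has degree at most $2q$ and strength at most $8L^2$.
Fix $j$ and write $D=D_j$. For small $y$, Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{eq:conj}
\|e^{yS_{j+1}}Ye^{-yS_{j+1}}-Y\|=O(|y|)\qquad\text{for }Y\in\{D,D^\dagger D\},
\end{equation}
with implied constants depending only on $q$ and $L$.

Put $\Gamma=e^{\sigma^2S_{j+1}/2}$ and $D_\Gamma=\Gamma D\Gamma^{-1}=D+O(\sigma^2)$. Averaging over $s_j$,
\[
\E\big[e^{\bar s_jD^\dagger}\Gamma^2e^{s_jD}\big]=\Gamma\sum_{m\ge0}\frac{\sigma^{2m}}{m!^2}(D_\Gamma^m)^\dagger D_\Gamma^m\,\Gamma\succeq\Gamma\big(1+\sigma^2D^\dagger D-O(\sigma^4)\big)\Gamma .
\]
On the other hand, $\Theta(y)=e^{yS_j}e^{-yS_{j+1}}$ solves $\Theta'=\Theta\,e^{yS_{j+1}}D^\dagger De^{-yS_{j+1}}$.
By \eqref{eq:conj}, $\Theta(y)=1+yD^\dagger D+O(y^2)$. Taking $y=\sigma^2/2$,
\[
e^{\sigma^2S_j}=\Gamma\,\Theta^\dagger\Theta\,\Gamma\preceq\Gamma\big(1+\sigma^2D^\dagger D+O(\sigma^4)\big)\Gamma .
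\]
Since $1+\sigma^2D^\dagger D\succeq1$, the two displays imply
\[
\E\big[e^{\bar s_jD_j^\dagger}e^{\sigma^2S_{j+1}}e^{s_jD_j}\big]\succeq e^{-C_1\sigma^4}e^{\sigma^2S_j}.
\]
The map $Y\mapsto\E[e^{\bar s_jD_j^\dagger}Ye^{s_jD_j}]$ preserves order. Applying the last inequality for $j=M,\dots,1$, starting from $S_{M+1}=0$, proves the lemma.
\end{proof}

The two estimates combine to give the inequality that we need.

\begin{theorem}[Thermal Bernstein inequality]\label{thm:bern}
Let $\eps,\kappa>0$ and $\nu\in[0,1/2]$. There is a constant $C$ such that, for all $d\geq1$, every $d$-bounded operator $A$ with $\|A\|_{\rho,\nu}\le2$ satisfies
\[
\sum_{j=1}^M\|[A,\widetilde V_j]\|_{\rho,\nu}^2\le\eps M+Cd .
\]
\end{theorem}
\begin{proof}
Let $\psi=\rho^\nu A\rho^{1/2-\nu}$ and $x=\|\psi\|_{\HS}$. We may assume $0<x\le2$. Jensen's inequality and Lemmas \ref{lem:upper} and \ref{lem:lower} give
\[
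\exp\big(\sigma^2x^{-2}\langle\psi,S\psi\rangle\big)\le x^{-2}\langle\psi,e^{\sigma^2S}\psi\rangle\le x^{-2}e^{4d}\exp\big((2\beta^2\xi^2+C_1\sigma^2)\sigma^2M\big).
\]
Taking logarithms and using $x^2\ln x^{-2}\le1$,
\[
\langle\psi,S\psi\rangle\le4(2\beta^2\xi^2+C_1\sigma^2)M+17d/\sigma^2 .
\]
Since $\|D_j-\widehat D_j\|\le2\xi$, identity \eqref{eq:exact} bounds the sum in the theorem by $2\langle\psi,S\psi\rangle+32\xi^2M$.
First choose $\xi$ with $(16\beta^2+32)\xi^2\le\eps/2$, which fixes $q$, $L$ and $C_1$. Then choose $\sigma<\min(\sigma_0,\sigma_1)$ with $8C_1\sigma^2\le\eps/2$.
\end{proof}

\subsection{The Bound on Chaos}

We can now prove the main result. Recall the rate $\lambda_*$ from \eqref{eq:rate}.

\begin{theorem}\label{thm:main}
For all $\lambda>\lambda_*$ and $\eps>0$ there is $C=C(k,g,w,\beta,\lambda,\eps)$ with the following property.
Let $H$ be a Hamiltonian of degree at most $k$ and strength at most $g$ on any number of qubits.
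Let $W,V_1,\dots,V_M$ be Pauli strings of degree at most $w$, where the $V_j$ have disjoint supports. Then for all $t\in\mathbb R$,
\begin{equation}\label{eq:main}
\sum_{j=1}^MC_j(t)\le\eps M+Ce^{\lambda|t|}.
\end{equation}
In particular, at most $(C/\eps)e^{\lambda|t|}$ indices $j$ have $C_j(t)\ge2\eps$.
\end{theorem}
\begin{proof}
Here $\nu=0$, but we keep $\nu$ in the notation for later use. Let $0<\delta\le1$.
By \eqref{eq:smear}, we can choose $\kappa$ with $\|\widetilde V_j-V_j\|\le\delta$. This fixes $K_0\geq1$.
Theorem \ref{thm:degree} gives a $Ce^{\lambda|t|}$-bounded $A$ with $\|W(t)-A\|_{\rho,\nu}\le\delta/K_0$, and then $\|A\|_{\rho,\nu}\le2$. By \eqref{eq:exact},
\[
\|[W(t),V_j]\|_{\rho,\nu}\le\|[W(t),\widetilde V_j]\|_{\rho,\nu}+2\delta\le\|[A,\widetilde V_j]\|_{\rho,\nu}+4\delta .
\]
Square, sum over $j$, and apply Theorem \ref{thm:bern} with $\eps/4$. The result is at most $(\eps/2+32\delta^2)M+Ce^{\lambda|t|}$, which gives \eqref{eq:main} for small $\delta$.
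For the last claim, apply \eqref{eq:main} to the subfamily of those $V_j$ with $C_j(t)\ge2\eps$.
\end{proof}

\begin{corollary}\label{cor:scr}
Fix $\lambda>\lambda_*$ and $\delta>0$.
\begin{enumerate}
\item[(i)] If the average of $C_j(t)$ over $M$ probes is at least $\delta$, then $|t|\ge\lambda^{-1}\ln M-C$.
\item[(ii)] Let a register $\mathcal R$ purify $\rho$. Let $I,J_1,\dots,J_M$ be sets of at most $w$ qubits, with the $J_j$ disjoint.
Apply a channel to $I$ and evolve for time $t$. For all but $Ce^{\lambda|t|}$ indices $j$, no choice of channel changes the state of $\mathcal R\cup J_j$ by more than $\delta$ in trace norm.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is \eqref{eq:main} with $\eps=\delta/2$.

For (ii), write a Stinespring isometry of the channel as $U=\sum_WW\otimes|e_W\rangle$, where $W$ ranges over the Pauli strings on $I$ and $\|e_W\|\le1$.
Write an observable of norm at most one as $\sum_VV\otimes O_V$, where $V$ ranges over the Pauli strings on $J_j$ and $O_V$ acts on $\mathcal R$ with $\|O_V\|\le1$. Since $U^\dagger U=1$,
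\[
U^\dagger V(t)U-V(t)=\sum_{W,W'}\langle e_{W'}|e_W\rangle\,W'[V(t),W].
\]
So the expectation changes by at most $4^w\sum_{W,V}\|[W(-t),V]\|_{\rho,0}$.
Enumerate the strings on each $J_j$, and apply the last claim of Theorem \ref{thm:main} at most $16^w$ times, with $2\eps=(\delta/64^w)^2$.
\end{proof}

With one probe on each qubit, part (i) is the bound on the scrambling time stated in the introduction.
Part (ii) gives the same delay in the Hayden--Preskill experiment, where the receiver holds $\mathcal R$ and a few random qubits.
Part (i) also limits the butterfly velocity on graphs whose balls of radius $R$ contain at least $e^{hR}$ qubits.
To reach a fixed fraction of such a ball, $W(t)$ needs $R\le\lambda|t|/h+C$. The velocity is thus at most $\lambda_*/h$, which vanishes linearly in the temperature.

\subsection{The Lyapunov Exponent and Krylov Complexity}

The term $\eps M$ in \eqref{eq:main} allows many small commutators. We remove it in the setting of \cite{BLMT,WM}, where the dual interaction graph has bounded degree.

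Assume that $|h_P|\le1$ and that each qubit lies in at most $g$ terms. Call two qubits adjacent if they share a term. A ball of radius $R$ around $w$ qubits then has at most $w(1+gk)^R$ qubits.
We use the Lieb--Robinson bound \cite{LR,HHKL} in the following form. If $\supp O$ is at distance at least $\ell\ge1$ from $\supp X$, then
\begin{equation}\label{eq:LR}
\|[X(t),O]\|\le2\|X\|\,\|O\|\,|\supp X|\,\frac{(2gk|t|)^\ell}{\ell!}.
\end{equation}
This is the usual integral inequality iterated $\ell$ times, and it also holds for evolution under any subset of the terms of $H$.

\begin{theorem}\label{thm:lyap}
Suppose that $|h_P|\le1$ and that each qubit lies in at most $g$ terms. For all $\lambda>\lambda_*$ and $\kappa>0$ there is a constant $C$ such that for all $t$,
\[
\sum_{j=1}^M\|[W(t),\widetilde V_j]\|_{\rho,0}^2\le Ce^{\lambda|t|}.
\]
\end{theorem}
\begin{proof}
We again keep $\nu$ in the notation.

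\emph{Local paths.} For an integer $R\ge1$, let $H_j$ collect the terms supported in the ball of radius $R$ around $\supp V_j$.
Put $V_j^R(t)=e^{it\ad_{H_j}}V_j$, and define $X_j$ by the integral \eqref{eq:path} with $V_j^R(t)$ in place of $V_j(t)$.
Then $\|X_j\|\le K_0$, and $E_j=-[H-H_j,X_j]$ is supported in the ball of radius $R+1$.
At most $C^R$ terms of $H-H_j$ meet the smaller ball, and each is at distance at least $R$ from $\supp V_j$. By \eqref{eq:LR} and Duhamel's formula,
\[
\|[H-H_j,V_j^R(t)]\|\le\frac{(C|t|)^R}{R!},\qquad\|V_j(t)-V_j^R(t)\|\le|t|\frac{(C|t|)^R}{R!}.
\]
Integrating against the Gaussian shows that $\|E_j\|$ and $\|X_j-\widehat X_j\|$ are at most $\xi_R:=C^R/\sqrt{R!}$.

\emph{Separated probes.} Suppose that $\xi_R\le1$, and restrict to a set $J$ of indices whose balls of radius $R+1$ are disjoint. Take $\sigma=1$.
Let $A$ be $d$-bounded with $\|A\|_{\rho,\nu}\le2$, and put $\psi=\rho^\nu A\rho^{1/2-\nu}$.
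In \eqref{eq:B} only $\ad_{X_j}$ acts on the $j$th term, so $\|B\|\le e^{2K_0}\xi_R|J|$.
Each Pauli string of $A$ meets at most $d$ balls, so $\|A_s\|\le e^{2K_0d}|A|$. Lemma \ref{lem:gauge} gives
\[
\|T_s\psi\|_{\HS}\le\exp\big(C(d+\xi_R|J|)\big).
\]
The $D_j$ act on disjoint tensor factors and have norm at most $2K_0$. Hence
\[
\E\,T_s^\dagger T_s\succeq\prod_{j\in J}(1+D_j^\dagger D_j)\succeq e^{S/(1+4K_0^2)}.
\]
Jensen's inequality, used as in Theorem \ref{thm:bern}, now gives
\begin{equation}\label{eq:sep}
\sum_{j\in J}\|[A,\widetilde V_j]\|_{\rho,\nu}^2\le C(d+\xi_R|J|),
\end{equation}
with $C$ independent of $R$.

\emph{All probes.} At most $C^\ell$ probes lie at distance $\ell\geq1$ from $\supp W$.
By \eqref{eq:LR}, each of them satisfies $\|[W(t),\widetilde V_j]\|\le(C|t|)^\ell/\ell!+C^\ell/\sqrt{\ell!}$.
So the probes beyond distance $C'(1+|t|)$ contribute $O(1)$ in total, if $C'$ is large.
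The others form a set $\Lambda$ of size at most $e^{K(1+|t|)}$, for a constant $K\ge1$.

Take the least $R\geq1$ with $\xi_R\le e^{-K(1+|t|)}$, so that $R=O\big((2+|t|)/\ln(2+|t|)\big)$.
Greedy coloring splits $\Lambda$ into at most $C^R$ sets to which \eqref{eq:sep} applies.
Fix $\lambda'\in(\lambda_*,\lambda)$ and take $A$ from Theorem \ref{thm:degree} with parameters $\lambda'$ and $K$. By \eqref{eq:exact} and \eqref{eq:sep},
\[
\sum_{j\in\Lambda}\|[W(t),\widetilde V_j]\|_{\rho,\nu}^2\le8K_0^2|\Lambda|e^{-2K(1+|t|)}+C\xi_R|\Lambda|+C^Re^{\lambda'|t|}\le Ce^{\lambda|t|}.\qedhere
\]
\end{proof}

The rate $\lambda_*$ entered these proofs only through Theorem \ref{thm:degree}. If a particular $W$ admits better approximations, its bound improves accordingly.

The map $\ad_H$ is self-adjoint for the inner product of $\|\cdot\|_{\rho,1/4}$, and the spectral measure of the Hermitian operator $W$ is even.
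The Lanczos recursion
\[
W_{-1}=0,\qquad W_0=W,\qquad b_{m+1}W_{m+1}=[H,W_m]-b_mW_{m-1}
\]
therefore produces orthogonal operators, where the $b_m>0$ are chosen so that all $W_m$ have the same norm.
Parker et al.\ \cite{Parker} conjectured that $b_m\sim\alpha m$ implies $\lambda_L\le2\alpha$.

\begin{theorem}\label{thm:krylov}
Let $\alpha,\alpha_0>0$, $\gamma\ge0$ and $\lambda>2\alpha$. Theorems \ref{thm:main} and \ref{thm:lyap} remain true for this $\lambda$, with $\|\cdot\|_{\rho,1/4}$ in place of $\|\cdot\|_{\rho,0}$, at every time $t$ such that
\[
\alpha_0m\le b_m\le\alpha m+\gamma\qquad\text{for }1\le m\le Ce^{\lambda|t|}.
\]
The constants now also depend on $\alpha$, $\alpha_0$ and $\gamma$.
\end{theorem}
\begin{proof}
It suffices to prove the conclusion of Theorem \ref{thm:degree} in the norm $\|\cdot\|_{\rho,1/4}$, for every rate $\lambda'\in(2\alpha,\lambda]$ and every $K$.
Write $W(t)=\sum_mi^m\phi_m(t)W_m$. The $\phi_m$ are real, $\sum_m\phi_m^2=1$, and $\phi_m'=b_m\phi_{m-1}-b_{m+1}\phi_{m+1}$.
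Let $A=\sum_{m<d}i^m\phi_m(t)W_m$, where the hypothesis holds up to $m=d$.
For $m<d$ we have $\deg W_m\le w+km$ and
\[
|W_{m+1}|\le\frac{2g(w+km)|W_m|+(\alpha m+\gamma)|W_{m-1}|}{\alpha_0(m+1)}\le C\max(|W_m|,|W_{m-1}|).
\]
So $A$ is $Cd$-bounded.

Choose $\alpha'$ with $2\alpha<2\alpha'<\lambda'$, and $p\ge1$ with $p(\lambda'-2\alpha')\ge2K$.
Then choose $m_0\ge1+\gamma/\alpha$ with $\alpha(1+1/m_0)^{p-1}\le\alpha'$, and put $\omega_m=(\min(m,d)+m_0)^p$.
These choices ensure $b_{m+1}(\omega_{m+1}-\omega_m)\le\alpha'p\sqrt{\omega_m\omega_{m+1}}$ for all $m$. Hence
\[
\Big|\frac{d}{dt}\sum_m\omega_m\phi_m^2\Big|=2\Big|\sum_mb_{m+1}(\omega_{m+1}-\omega_m)\phi_m\phi_{m+1}\Big|\le2\alpha'p\sum_m\omega_m\phi_m^2 .
\]
The inequalities of Gr\"onwall and Markov give
\[
\|W(t)-A\|_{\rho,1/4}^2\le\sum_{m\ge d}\phi_m(t)^2\le\big(m_0e^{2\alpha'|t|}/d\big)^p .
\]
For $d=\lceil m_0e^{2K}e^{\lambda'|t|}\rceil$, this is at most $e^{-2K(1+|t|)}$.
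\end{proof}

\section{Conclusions}

Flat approximations were designed for learning Hamiltonians from static data. At complex time they also control thermal dynamics, and the flatness margin becomes a gap below the rate $2\pi/\beta$.
Together with Theorem \ref{thm:bern}, they show that no family of qubit Hamiltonians with bounded locality and strength scrambles at the maximal rate at any fixed temperature.
The bound has the same form as the exponent $\lambda_L\approx2\pi/(\beta+2/\mathcal J)$ obtained, without a rigorous proof, for the large-$q$ SYK model with coupling $\mathcal J$ at low temperature \cite{MS}.

The results have limits. The dense SYK model has unbounded strength and is not covered, so the models of \cite{MLD} require separate arguments.
The term $\eps M$ has been removed only for smeared probes and bounded-degree interactions.
The prefactors grow quickly with $\beta$, and we have not tried to optimize them.
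Finally, Theorem \ref{thm:flat} is sharp as a statement about polynomials, but the best constant that can replace $2/(gk)$ in \eqref{eq:rate} remains to be determined.

\end{document}
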